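# Aggregate Demand Reveals Bundles That Omit a Good: Nonparametric Learning in Smoothed Fisher Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts prices for $m\ge3$ divisible goods, observes the total demand of $n$ buyers, and wants to know what each of them buys. Known efficient algorithms need a parametric family of utilities. We give one that needs no functional form and allows any number of buyers. It assumes that utilities are three times continuously differentiable and strongly concave on the relevant bundles, that marginal utilities are bounded above and below, and that each utility carries a small random linear perturbation. With high probability, the algorithm learns all budgets and, at requested prices in a bounded range, the bundle of every buyer who omits at least one good. Buyers keep their labels from one request to the next. The running time is polynomial in the market size, the regularity bounds, the inverse perturbation size and the inverse accuracy, and inverse-polynomial noise is tolerated. If utilities are also additively separable, the same method learns the whole market. For general utilities the omitted good matters. When $2m$ buyers with infinitely differentiable utilities buy all goods and satisfy a rank condition, even the aggregate demand at all prices does not determine their bundles.

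## 1 Introduction

Consider a seller who faces buyers with fixed budgets and unknown utility functions. The seller may experiment with prices, but sees only the total quantity demanded of each good. How much can it find out about the individual buyers?

Bei, Chen, Garg, Hoefer, and Sun (2016) posed this question as a query learning problem. They solved it in polynomial time for linear, Leontief and CES Fisher markets. They also observed that the problem would reduce to learning one buyer at a time if individual bundles could be told apart. Their algorithms instead fit the parameters of a known demand formula, so they say nothing about buyers who follow no such formula.

We ask whether the individual bundles themselves can be extracted from the total. Classical aggregation theory is discouraging. Once there are as many buyers as goods, utility maximization places essentially no local restriction on analytic market demand beyond the budget identity (Chiappori and Ekeland 1999). That theory, however, concerns buyers who purchase a positive amount of every good, and few customers of a real seller do. We show that bundles with a zero coordinate behave very differently.

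### 1.1 Preliminaries

A *Fisher market* has $n$ buyers and $m$ goods. At prices $\mathbf p$, buyer $i$ demands the bundle $\mathbf x_i(\mathbf p)\ge0$ that maximizes her utility $u_i$ subject to $\mathbf p\cdot\mathbf x\le b_i$. A *query* returns $\mathbf Z(\mathbf p)=\sum_i\mathbf x_i(\mathbf p)$. The oracle has *accuracy* $\nu$ if each coordinate carries an adversarial error of at most $\nu$.

In Sections 2 and 3 we assume that $m\ge3$ and that the following hold for known numbers $K\ge G\ge2$ and $0<\sigma\le1$.

- **(A1)** Budgets lie in $[1/K,1]$. Each $u_i$ is concave and $C^3$ on $\mathbb R^m_+$, including the boundary, and $1\le\partial_ku_i\le G$ for all $k$.
- **(A2)** On $[0,2G^2]^m$, the Hessian of $u_i$ has eigenvalues at most $-1/K$. All second and third partial derivatives there have absolute value at most $K$.
- **(A3)** We have $u_i(\mathbf x)=\bar u_i(\mathbf x)+\mathbf g_i\cdot\mathbf x$. An adversary fixes the $\bar u_i$ and the budgets, and then the $g_{ik}$ are drawn independently and uniformly from $[0,\sigma]$. Conditions (A1) and (A2) hold for every outcome.

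Condition (A3) is a smoothed model in the sense of Spielman and Teng (2004). The perturbation is drawn once and is hidden from the seller.

We want to learn demands at prices in $[1,B]^m$, where $B\ge3G^2$. All queries will lie in $\mathcal P=[1/(2G^2),B^5]^m$. At these prices (A2) covers all affordable bundles, so demands are unique. The symbols $O^*$ and $\Omega^*$ hide factors $(nmKB/\sigma)^{O(1)}$, and a parameter is *small* if it is below a suitable inverse polynomial of this form. Norms are Euclidean, and time counts arithmetic operations. We drop the index $i$ when the buyer is fixed.

For a bundle $\mathbf x\ne0$, define the multiplier and the *virtual prices* by
$$\lambda(\mathbf x)=\mathbf x\cdot\nabla u(\mathbf x)/b,\qquad \boldsymbol\pi(\mathbf x)=\nabla u(\mathbf x)/\lambda(\mathbf x).$$
Note that $\boldsymbol\pi(\mathbf x)\cdot\mathbf x=b$. The optimality conditions say that $\mathbf x$ is the demand at $\mathbf p$ if and only if
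$$\pi_k(\mathbf x)\le p_k\text{ for all }k,\text{ with equality when }x_k>0.\tag{1}$$
All bundles we consider have coordinate sum $\Omega^*(1)$. On such bundles, $\lambda$, $1/\lambda$ and $\boldsymbol\pi$ are $O^*(1)$-bounded and $O^*(1)$-Lipschitz.

For a proper subset $D$ of the goods, let $\mathbf x^D(\mathbf p)$ be the demand when the goods in $D$ are withdrawn. It is characterized by (1) for $k\notin D$. We write $\mathbf x^j$ for $\mathbf x^{\{j\}}$. The *choke price* of good $j$ for buyer $i$ is
$$r_{ij}(\mathbf p)=\pi_{ij}(\mathbf x_i^j(\mathbf p)).$$
It does not depend on $p_j$. By (1), the buyer purchases good $j$ exactly when $p_j<r_{ij}$, and otherwise $\mathbf x_i=\mathbf x_i^j$. If $p_{\min}$ is the lowest price among the other goods, then $p_{\min}/G\le r_{ij}\le Gp_{\min}$.

### 1.2 Our Contribution

Our main result, Theorem 1, turns aggregate demand into individual demand. Under (A1)–(A3), for $m\ge3$ and any $n$, polynomially many noisy aggregate queries simulate, with high probability, an approximate demand oracle for each buyer with any one good withdrawn. They also reveal the budgets. In particular, they reveal every bundle with a zero coordinate that is bought at the requested prices. Any single-buyer query algorithm that uses prices in $[1,B]$ and tolerates inverse-polynomial error can therefore be run on each buyer, on any $m-1$ of the goods.

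The idea comes from the Slutsky identity for one buyer,
$$\frac{\partial x_k}{\partial p_j}-\frac{\partial x_j}{\partial p_k}=x_k\frac{\partial x_j}{\partial b}-x_j\frac{\partial x_k}{\partial b}.$$
Above her choke price for $j$, both sides vanish. Just below it, $x_j$ is still almost zero, but $\partial x_j/\partial b$ typically is not. Hence the observable vector $(\partial Z_k/\partial p_j-\partial Z_j/\partial p_k)_k$ jumps at that price, and *the jump is proportional to her entire bundle*. Buyers whose demand is smooth at that price contribute nothing to the jump, however many there are. The remaining work is to reject jumps that have other causes, to recognize a buyer again at other prices, and to recover budgets.

Additively separable utilities are determined by their behavior on the boundary. Theorem 2 uses this to learn such a market completely, again under (A1)–(A3). Its output predicts every individual demand at all prices in $[1,\infty)^m$, including bundles without zeros.

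Theorem 3 shows that bundles without zeros are not determined in general. If at least $2m$ buyers with $C^\infty$ utilities buy all goods and satisfy an open rank condition, their bundles can be changed without changing aggregate demand at any price.

Our guarantees are approximate and smoothed, and our assumptions exclude exactly linear, Leontief and CES utilities. They therefore do not subsume the exact results of Bei et al. Nonsmooth utilities and unbounded marginal utilities are not treated here.

### 1.3 Related Work

The closest work is that of Bei et al. (2016). Their algorithm for linear utilities also isolates buyers by the prices at which they switch goods. So does the algorithm of Goldberg, Lock, and Marmolejo-Cossío (2020) for unit-demand bids. In both cases the switching prices are themselves the unknown parameters. Here they are unknown functions, and we read the bundle from the shape of the kink.

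Zadimoghaddam and Roth (2012) learn the separable concave utility of a single buyer from samples. Balcan et al. (2014) treat several parametric classes for a single buyer, with samples and with queries. Paes Leme and Wong (2017) and Ji, Mehta, and Telgarsky (2018) optimize prices using aggregate demand without recovering the buyers.

In economics, Chiappori et al. (2004) and Kübler, Malhotra, and Polemarchakis (2021) identify individual preferences from market data when individual incomes or endowments vary observably. Chiappori and Ekeland (2009) identify members of a group through exclusion restrictions on their consumption. In our model budgets are fixed and hidden, and every buyer values every good. Sandomirskiy and Ushchev (2024) study identification for homothetic preferences. Maes and Malhotra (2024) study what follows when higher moments of demand are observed. We know of no earlier polynomial-time method that recovers nonparametric individual demands of arbitrarily many buyers from price queries alone.

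Several of our tools are classical.

- The asymmetry of the aggregate Jacobian is central to Geanakoplos and Polemarchakis (1980) and Browning and Chiappori (1998).
- Virtual prices, and comparisons of constrained and unconstrained demand such as Lemma 2, come from rationing theory (Tobin and Houthakker 1950; Neary and Roberts 1980).
- We handle adaptive requests by random rounding, as in Saks and Zhou (1999).
- Section 4 uses the device by which Nash (1956) made a linearized equation algebraic.

## 2 Smooth Utilities

We first recover the unlabeled list of normalized bundles at one price vector. We then attach labels and budgets.

### 2.1 Bundles at One Price Vector

The proof of the following stability estimate is in the appendix.

**Lemma 1.** *For every buyer and every proper subset $D$ of the goods:*

*(a) $\mathbf x^D$ is $O^*(1)$-Lipschitz on $\mathcal P$;*

*(b) $\|\mathbf x(\mathbf p)-\mathbf x^D(\mathbf p)\|=O^*\big(\sum_{k\in D}x_k(\mathbf p)\big)$ on $\mathcal P$.*

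**Kinks.** Define the *margin* of buyer $i$ for good $k$ by
$$d_{ik}(\mathbf p)=x_{ik}(\mathbf p)+\big(p_k-\pi_{ik}(\mathbf x_i(\mathbf p))\big).$$
Both terms are nonnegative, and at most one is positive. Margins are $O^*(1)$-Lipschitz. A good can enter or leave the support of a demand only where its margin vanishes.

Suppose all margins of a buyer are positive at $\mathbf p$. Let $S$ be the support of her demand $\mathbf x$, and let $H=\nabla^2u(\mathbf x)$. By the implicit function theorem, her demand has a Jacobian $\Phi_S(\mathbf x,\mathbf p)$. It maps $d\mathbf p$ to the vector $d\mathbf x$ supported on $S$ that solves
$$(H\,d\mathbf x)_S=\lambda\,d\mathbf p_S+\mathbf p_S\,d\lambda,\qquad \mathbf p\cdot d\mathbf x=-\mathbf x\cdot d\mathbf p.\tag{2}$$
By (A2), $\|H_{SS}^{-1}\|\le K$ and $-\mathbf p_S^\top H_{SS}^{-1}\mathbf p_S=\Omega^*(1)$. Thus, for every nonempty $S$, system (2) defines a matrix $\Phi_S$ that is $O^*(1)$-bounded and $O^*(1)$-Lipschitz in $(\mathbf x,\mathbf p)$.

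**Lemma 2.** *Let $\mathbf x$ be the demand at $\mathbf p$, with support $S$, and let $k\notin S$. There are a unique vector $\mathbf a$ supported on $S\cup\{k\}$ and a unique scalar $\theta$ such that*
$$a_k=1,\qquad\mathbf p\cdot\mathbf a=0,\qquad(H\mathbf a)_S=\theta\,\mathbf p_S.$$
*With $c=-1/(\mathbf a^\top H\mathbf a)>0$, we have*
$$\Phi_{S\cup\{k\}}-\Phi_S=-c\,\mathbf a\,(\lambda\mathbf a+\theta\mathbf x)^\top.\tag{3}$$
*Moreover, $\|\mathbf a\|$, $|\theta|$, $c$ and $1/c$ are $O^*(1)$.*

*Proof.* Solving the linear conditions gives $\mathbf a_S=H_{SS}^{-1}(\theta\mathbf p_S-H_{Sk})$ and
$$\theta=\frac{p_k-\mathbf p_S^\top H_{SS}^{-1}H_{Sk}}{-\mathbf p_S^\top H_{SS}^{-1}\mathbf p_S}.\tag{4}$$
The bounds follow, using $\|\mathbf a\|\ge1$ for the bound on $c$.

Fix $d\mathbf p$, and let $d\mathbf x^+$ and $d\mathbf x^-$ solve (2) for $S\cup\{k\}$ and for $S$. Their difference is orthogonal to $\mathbf p$, and on $S$ its image under $H$ is proportional to $\mathbf p_S$. So the difference equals $z\mathbf a$ for some scalar $z$. By (2),
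$$\mathbf a^\top H\,d\mathbf x^+=\lambda\,\mathbf a\cdot d\mathbf p,\qquad \mathbf a^\top H\,d\mathbf x^-=\theta\,\mathbf p\cdot d\mathbf x^-=-\theta\,\mathbf x\cdot d\mathbf p.$$
Subtracting yields $z=-c(\lambda\mathbf a+\theta\mathbf x)\cdot d\mathbf p$. ∎

The perturbation keeps different kinks apart.

**Lemma 3.** *Fix $\mathbf p\in\mathcal P$. A given margin is at most $\gamma$ with probability $O^*(\gamma)$. Two given distinct margins are both at most $\gamma$ with probability $O^*(\gamma^2)$.*

*Proof.* Buyers are independent, so it suffices to consider one buyer and a set $D$ of one or two goods. This set is proper because $m\ge3$. If her margins on $D$ are at most $\gamma$, then Lemma 1(b) gives $|\pi_k(\mathbf x^D)-p_k|=O^*(\gamma)$ for all $k\in D$.

Condition on the $g_l$ with $l\notin D$. This fixes $\mathbf x^D$ and $\lambda(\mathbf x^D)$, and
$$\pi_k(\mathbf x^D)=\big(\partial_k\bar u(\mathbf x^D)+g_k\big)/\lambda(\mathbf x^D).$$
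Hence each $g_k$ with $k\in D$ must lie in a fixed interval of length $O^*(\gamma)$. ∎

**Reading the kinks.** Fix a good $j$, which we call the *probe*. The *signature* of buyer $i$ is
$$\mathbf s_i(\mathbf p)=\big(\mathbf x_i^j(\mathbf p)/b_i,\ r_{ij}(\mathbf p)\big).$$
It depends only on the prices $\mathbf p_{-j}$ of the other goods, and it is $O^*(1)$-Lipschitz. The next algorithm sweeps the price of the probe. Kinks also occur when a buyer starts or stops buying some other good, and the tests in step 3 discard these.

> **Algorithm 1: SCAN$(j,\mathbf p_{-j},\gamma)$**
>
> *Input:* probe $j$, prices $\mathbf p_{-j}\in[1/G,B^4]^{m-1}$, precision $\gamma$.
> *Output:* an unlabeled list of signatures.
>
> 1. Set $h=\gamma^6$. Place a grid of mesh $h$ on $[1/(2G^2),\,2Gp_{\min}]$.
> 2. At each grid point $t$, set $p_j=t$ and estimate the Jacobian $J(t)$ of $\mathbf Z$ by forward differences with step $h^3$.
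> 3. For each cell $[t,t+h]$, set $p_j=t$ and $W=J(t+h)-J(t)$. Let $\mathbf F$ be column $j$ of $W$ minus row $j$ of $W$. Output $(\mathbf F/(\mathbf p\cdot\mathbf F),\,t)$ if
>    - (i) $W_{jj}\ge\gamma$,
>    - (ii) $|\mathbf p\cdot\mathbf F|\ge\gamma^2$, and
>    - (iii) all coordinates of $\mathbf F/(\mathbf p\cdot\mathbf F)$ are at least $-\gamma^2$.

**Lemma 4.** *Fix the input, with $\gamma$ small, and let the oracle have accuracy $\gamma^{24}$. SCAN makes $O^*(\gamma^{-6})$ queries. With probability $1-O^*(\gamma)$, its output consists of exactly one entry per buyer, within distance $\gamma$ of her signature.*

*Proof.* We use three events.

- **(E1)** At no point of the scanned segment are two margins at most $\gamma$.
- **(E2)** At every grid point, all margins exceed $h^2$.
- **(E3)** For every buyer, Lemma 2 applied with $k=j$ at her choke price gives $|\theta|\ge\gamma$.

If (E1) fails, then two margins are $O^*(\gamma)$ at some point of a fixed $\gamma$-net of the segment. By Lemma 3 this has probability $O^*(\gamma^{-1}\gamma^2)$. Likewise, (E2) fails with probability $O^*(h^{-1}h^2)$.

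For (E3), condition on everything except $g_{ij}$. This fixes the bundle $\mathbf x_i^j$, its support, its multiplier and the Hessian. The choke price is affine in $g_{ij}$. By (4), so is $\theta$, with slope $\Omega^*(1)$. Hence (E3) fails with probability $O^*(\gamma)$.

Now assume all three events. By (E2), no support changes within distance $h^3$ of a grid point. Every Jacobian estimate therefore has error $O^*(h)$. If all supports agree at the two ends of a cell, then $W=O^*(h)$, and test (i) rejects the cell.

Otherwise some buyer purchases some good $k$ at exactly one end of the cell. Let $\mathbf p^*$ be the point of the cell nearest to that end at which her $x_k$ is zero. Her margin for $k$ vanishes at $\mathbf p^*$. By (E1), all other margins exceed $\gamma$ there, so they are positive throughout the cell. Lemma 2 at $\mathbf p^*$ gives
$$W=\pm c\,\mathbf a(\lambda\mathbf a+\theta\mathbf x)^\top+O^*(h),\qquad \mathbf F=\mathbf F^*+O^*(h),$$
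where
$$\mathbf F^*=\mp c\theta\,(a_j\mathbf x-x_j\mathbf a),\qquad \mathbf p^*\cdot\mathbf F^*=\mp c\theta a_jb.\tag{5}$$

We next determine the sign of $W_{jj}$. Put $w=\lambda a_j+\theta x_j$. Between $\mathbf p^*$ and the end where $x_k>0$, formula (3) gives $\partial x_k/\partial p_j=-cw+O^*(h)$. If this is the upper end, then $w\le O^*(h)$ and $W_{jj}=-ca_jw+O^*(h)$. If it is the lower end, then $w\ge-O^*(h)$ and $W_{jj}=ca_jw+O^*(h)$. In both cases,
$$W_{jj}=c\,a_j|w|+O^*(h).\tag{6}$$

*Case $k=j$.* Here $x_j=0$ and $a_j=1$, so $W_{jj}=c\lambda+O^*(h)\ge\gamma$. By (5) and (E3), $|\mathbf p\cdot\mathbf F|=\Omega^*(\gamma)\ge\gamma^2$, and
$$\mathbf F/(\mathbf p\cdot\mathbf F)=\mathbf x/b+O^*(h/\gamma^2).$$
All three tests pass, and the output is within $O^*(\gamma^4)$ of the signature.

*Case $k\ne j$.* Suppose tests (i) and (ii) pass. By (6), $a_j$ is positive and $\Omega^*(\gamma)$. Thus $j$ is in the support of $\mathbf x$, and (E1) gives $x_j>\gamma$. By (5),
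$$\mathbf F/(\mathbf p\cdot\mathbf F)=\big(\mathbf x-(x_j/a_j)\,\mathbf a\big)/b+O^*(h/\gamma^3).$$
Coordinate $k$ of the main term is $-x_j/(a_jb)\le-\Omega^*(\gamma)$, so test (iii) rejects the cell.

Finally, each buyer purchases $j$ exactly below her choke price, which lies inside the scanned range. So the case $k=j$ occurs exactly once per buyer. ∎

### 2.2 Labels and Budgets

**Following a buyer.** We label entries by following them continuously to a fixed base point. An arbitrary path will not do. Two buyers who purchase the same single good have the same normalized bundle, and their choke prices may cross. We show that a three-dimensional slice of price space has enough room to avoid such crossings.

For notational convenience, let the probe be different from goods 1 and 2. Let $R$ be the set of the remaining $m-3$ goods. Given $\mathbf p\in[1,B]^m$, the *slice* consists of all $\mathbf t=(t_1,t_2,t_3)$ with coordinates at most $B^3$ for which the prices $(t_1,t_2,t_3\mathbf p_R)$ are all at least $1/G$. We omit $t_3$ if $R$ is empty.

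The slice contains the *target* $(p_1,p_2,1)$ and the *base* $(1,2G,2G)$. At the base every buyer purchases only good 1, so the signatures there do not depend on $\mathbf p$.

**Lemma 5.** *Fix $\mathbf p$ and a small $\rho$. With probability $1-O^*(\sqrt\rho)$, every buyer $i$ has a path in the slice from the target to the base along which $\|\mathbf s_i-\mathbf s_{i'}\|>4\rho$ for all $i'\ne i$.*

*Proof.* The probe is withdrawn throughout this proof. Fix $i$ and condition on $\mathbf g_i$. We join each of the two endpoints to a common point.

*The path.* Let $\mathbf x$ be the demand of buyer $i$ at the endpoint. For $\alpha\in[0,1]$, define $\mathbf x(\alpha)$ as follows. For $k=1,2$, set
$$x_k(\alpha)=(1-\alpha)x_k+\alpha b_i/2.$$
Given these values, let $\mathbf x_R(\alpha)\ge0$ maximize $u_i$ subject to $\mathbf p_R\cdot\mathbf x_R(\alpha)=(1-\alpha)\,\mathbf p_R\cdot\mathbf x_R$. Then $\mathbf x(0)=\mathbf x$. Put $\mu(\alpha)=\max_{k\in R}\partial_ku_i(\mathbf x(\alpha))/p_k$. By optimality, every good in the support of $\mathbf x_R(\alpha)$ attains this maximum.

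The curve $\mathbf x(\alpha)$ is $O^*(1)$-Lipschitz. To see this, let $\mathbf z=\mathbf x(\tilde\alpha)-\mathbf x(\alpha)$. By (A2),
$$\|\mathbf z\|^2/K\le\big(\nabla u_i(\mathbf x(\alpha))-\nabla u_i(\mathbf x(\tilde\alpha))\big)\cdot\mathbf z.$$
Goods 1 and 2 contribute $O^*(\|\mathbf z\|\,|\tilde\alpha-\alpha|)$ to the right side. The goods in $R$ contribute at most $(\mu(\alpha)-\mu(\tilde\alpha))\,\mathbf p_R\cdot\mathbf z_R$, which obeys the same bound.

By (1), the bundle $\mathbf x(\alpha)$ is her demand at
$$\mathbf t(\alpha)=(\partial_1u_i,\ \partial_2u_i,\ \mu)/\lambda,$$
where all terms are evaluated at $\mathbf x(\alpha)$. The quantity $x_1+x_2+\mathbf p_R\cdot\mathbf x_R$ is affine along the curve and stays in $[b_i/B,b_i]$. Hence $1/B^2\le\lambda\le G$, and $\mathbf t(\alpha)$ lies in the slice.

Our path first moves straight from the endpoint to $\mathbf t(0)$. This only lowers the prices of goods she does not buy, and never below their virtual prices. Her demand therefore stays $\mathbf x(0)$, and we assign $\alpha=0$ to this part. The path then follows $\mathbf t(\alpha)$. It ends at $\mathbf t(1)$, which is the same for both endpoints.

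*Separation.* The path is independent of $\mathbf g_{i'}$ for $i'\ne i$. Let $\mathbf y(\alpha)=(b_{i'}/b_i)\,\mathbf x(\alpha)$. Suppose the two signatures are within $4\rho$ at a point with parameter $\alpha$. Then the bundle of $i'$ is within $4\rho$ of $\mathbf y(\alpha)$.

If $\alpha\le\sqrt\rho$, it follows that
$$\pi_{i'j}(\mathbf y(0))=\pi_{ij}(\mathbf x(0))+O^*(\sqrt\rho).$$
Since $y_j(0)=0$, the left side is affine in $g_{i'j}$ with slope $\Omega^*(1)$. This event has probability $O^*(\sqrt\rho)$.

If $\alpha>\sqrt\rho$, then $\alpha/2>4\rho$, so both buyers purchase goods 1 and 2. Their virtual prices for these goods are then equal. Thus, for $k\in\{2,j\}$,
$$\frac{\partial_ku_{i'}}{\partial_1u_{i'}}(\mathbf y(\alpha))=\frac{\partial_ku_i}{\partial_1u_i}(\mathbf x(\alpha))+O^*(\rho).$$
By the Lipschitz bound, this remains true after rounding $\alpha$ down to a multiple of $\rho$. For fixed $\alpha$ and $g_{i'1}$, it confines $g_{i'2}$ and $g_{i'j}$ to intervals of length $O^*(\rho)$. The total probability is $O^*(\rho^{-1}\rho^2)$.

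A union bound over pairs of buyers and the two endpoints completes the proof. ∎

The seller does not know these paths, but it can search the whole slice.

> **Algorithm 2: MATCH$(j,\mathbf p,\rho)$**
>
> *Input:* probe $j$, prices $\mathbf p\in[1,B]^m$, precision $\rho$.
> *Output:* an ordered list of the signatures at $\mathbf p$.
>
> 1. Set $\eta=\rho^2$. Take a grid of mesh $\eta$ in the slice, and add the target and the base. Call two points adjacent if they differ by at most $3\eta$ in each coordinate.
> 2. Run SCAN with precision $\eta^4$ at each point.
> 3. Call an entry isolated if no other entry of its list is within $3\rho$ of it. Join two isolated entries at adjacent points if they are within $\rho$ of each other.
> 4. For each entry at the target, find an entry at the base in the same connected component. Output the target entries, sorted by the choke prices of their base entries.

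**Lemma 6.** *Fix the input, with $\rho$ small. With probability $1-O^*(\sqrt\rho)$, MATCH returns all signatures within distance $\rho$, in an order of the buyers that does not depend on $\mathbf p$. Its time and the inverse of its required oracle accuracy are $O^*(\rho^{-O(1)})$.*

*Proof.* There are $O^*(\eta^{-3})$ calls to SCAN, so all of them succeed with probability $1-O^*(\eta)$. The entries of one buyer at adjacent points then differ by $O^*(\eta)<\rho$.

Suppose an entry of buyer $i$ were joined to an entry of another buyer at an adjacent point. The latter entry would be within $2\rho$ of the entry of $i$ in its own list, contradicting isolation. So every connected component belongs to a single buyer.

Now take the path of buyer $i$ from Lemma 5. At all points within $\eta$ of it in each coordinate, her entries are isolated. These entries connect her target entry to her base entry.

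At the base all normalized bundles coincide. By Lemma 5, the choke prices there differ by more than $4\rho$, so they are sorted correctly. ∎

We can now state the main result. A *request* is a pair $(j,\mathbf p)$ with $\mathbf p\in[1,B]^m$. Requests may depend on earlier outputs of the algorithm, but not otherwise on the perturbation.

**Theorem 1.** *Let $m\ge3$, let $n$ be arbitrary, and assume (A1)–(A3). For all $T\ge1$ and $\varepsilon,\delta\in(0,1)$, there is an algorithm using only aggregate demand queries that does the following with probability at least $1-\delta$, over the perturbation and its own coins. For one fixed numbering of the buyers:*

1. *It outputs every budget $b_i$ within $\varepsilon$.*
2. *For each of $T$ requests $(j,\mathbf p)$, it outputs $\mathbf x_i^j(\mathbf p)$ and $r_{ij}(\mathbf p)$ within $\varepsilon$, for all $i$.*
3. *For each requested $\mathbf p$, it outputs $\mathbf x_i(\mathbf p)$ within $\varepsilon$ for a set of buyers that includes every buyer who omits some good at $\mathbf p$.*

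*The number of queries, the running time and the inverse of the required oracle accuracy are polynomial in $n,m,K,B,T,1/\sigma,1/\varepsilon$ and $1/\delta$.*

*Proof.* Assume first that the requests are fixed in advance. By Lemma 6 and a union bound, any polynomial number of fixed calls to MATCH can be made correct with inverse-polynomial error and failure probability. In each step below, we fix the calls first and choose $\rho$ afterwards.

**A common numbering.** Lemma 6 gives one order of the buyers for each probe. To align these orders, we use the tag
$$\tau_i=\partial_2u_i(\mathbf 0)/\partial_1u_i(\mathbf 0).$$
Given $g_{i1}$, the tag is uniform on an interval of length at least $\sigma/G$. So with probability at least $1-\delta/4$, all tags differ by more than $\beta=\delta\sigma/(4n^2G)$.

For a probe $j$ and a good $k\ne j$, set $p_k=t$ and all other prices to $2Gt$. Every buyer then purchases only good $k$, and
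$$\frac{r_{ij}}{t}=\frac{\partial_ju_i}{\partial_ku_i}\Big(\frac{b_i}{t}\,\mathbf e_k\Big).\tag{7}$$
For $t=B/(2G)$, this is within $K^{O(1)}/B$ of the same ratio at the origin. Enlarging $B$ polynomially and taking $k\in\{1,2\}\setminus\{j\}$, we obtain all tags within $\beta/3$ for each probe. We number the buyers by increasing tag.

**Budgets.** Set $p_1=2G$, $p_2=t$ and all other prices to $3G^2$. Only goods 1 and 2 are bought. Let $\xi_i(t)=x_{i2}/b_i$, so that $Z_2(t)=\sum_ib_i\xi_i(t)$.

Take a grid of small mesh $h$ on $[1,3G^2]$. On this grid, estimate $Z_2$ by direct queries and all $\xi_i$ by MATCH with probe $m$, each within $h^2$. By linear programming, choose $\hat{\mathbf b}\in[0,1]^n$ that minimizes the largest residual. Since $\mathbf b$ is feasible, we have on the grid
$$\sum_i(\hat b_i-b_i)\,\xi_i(t)=O(nh^2).\tag{8}$$

Fix a buyer $i$, and let $t_i$ be the first grid point at or above her choke price $r_{i2}\in[2,2G^2]$. Write
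$$\Delta f=f(t_i-2h)-2f(t_i)+f(t_i+2h).$$
Then $\Delta\xi_i=\xi_i(t_i-2h)$. At $t=t_i-2h$, her virtual prices for good 2 at $\mathbf x_i$ and at $\mathbf x_i^{\{2\}}$ are $t$ and $r_{i2}$. These differ by at least $h$, so Lemma 1(b) gives $\Delta\xi_i=\Omega^*(h)$.

The price $r_{i2}$ is independent of the other buyers. By Lemma 3, with probability $1-O^*(\sqrt h)$ all their margins exceed $\sqrt h$ at $t=r_{i2}$. Their supports are then constant within distance $3h$, and $\Delta\xi_{i'}=O^*(h^2)$ for all $i'\ne i$. Applying $\Delta$ to (8) yields $|\hat b_i-b_i|=O^*(h)$. This proves part 1. Multiplying the normalized bundles by the budgets proves part 2.

**Bundles with a zero.** Answer $(j,\mathbf p)$ for all $m$ probes with error $\varepsilon'$. If the estimate of some $r_{ij}$ is at most $p_j+\varepsilon'$, output the estimate of $\mathbf x_i^j(\mathbf p)$. This happens for every buyer who omits a good. Whenever it happens, raising $p_j$ by at most $2\varepsilon'$ makes her demand equal to $\mathbf x_i^j(\mathbf p)$. By Lemma 1(a) the error is $O^*(\varepsilon')$, which proves part 3.

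**Adaptive requests.** Divide $[0,\sigma]$ into intervals of equal length $\sigma'$. Write $\mathbf g=\mathbf g^\circ+\mathbf g'$, where $\mathbf g^\circ$ records the left endpoints and $\mathbf g'$ has independent coordinates uniform on $[0,\sigma']$. Call the market with $\mathbf g'=0$ the *reference market*.

On every requested budget set, true and reference utilities differ by at most $\sigma'$. By strong concavity, their answers to any request differ by at most $C\sqrt{\sigma'}$, where $C\ge1$ is polynomial in $m$, $K$ and the original $B$. If $\sigma'$ is small compared with $\beta/G$, the two markets also order their tags in the same way whenever the true tags are $\beta$-separated.

Condition on $\mathbf g^\circ$. Run the algorithm for parts 1 and 2 with $\sigma'$ in place of $\sigma$ and with error $\sqrt{\sigma'}$. Round each output number to a grid of mesh $\varepsilon'/(2m)$ with a fresh random shift. Compute part 3 from the rounded values.

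Consider the sequence of requests that the rounded *reference* answers would generate. It is independent of $\mathbf g'$, so the analysis for fixed requests applies to it. Except with probability $O(Tnm^3C\sqrt{\sigma'}/\varepsilon')$, no reference value along this sequence is within $2C\sqrt{\sigma'}$ of a rounding boundary. In that case the actual and reference transcripts coincide, by induction on the requests. An inverse-polynomial $\sigma'$ completes the proof. ∎

## 3 Separable Utilities

Suppose now that $u_i(\mathbf x)=\sum_ku_{ik}(x_k)$, for unknown functions $u_{ik}$ of one variable. The perturbation in (A3) preserves this form. In this case the boundary determines the rest of the market.

**Theorem 2.** *Let $m\ge3$, let $n$ be arbitrary, and let the utilities be additively separable and satisfy (A1)–(A3). With probability at least $1-\delta$, aggregate demand queries yield explicit budgets and separable concave utilities with the following property. Up to a renumbering of the buyers, at every $\mathbf p\in[1,\infty)^m$, every demand of learned buyer $i$ is within $\varepsilon$ of $\mathbf x_i(\mathbf p)$. The number of queries, the running time and the inverse of the required oracle accuracy are polynomial in $n,m,K,1/\sigma,1/\varepsilon$ and $1/\delta$.*

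*Proof.* For separable utilities, (7) becomes
$$t/r_{ij}=u_{ik}'(b_i/t)\,/\,u_{ij}'(0).$$
Let $1/\zeta$ be an integer, and let $1/t$ range over the multiples of $\zeta$ in $(0,1]$. Apply Theorem 1 with $B=3G^2/\zeta$ and error $\zeta$. Use probe $j=1$ for every $k\ne1$, and probe $j=2$ for $k=1$.

Since $u_{ik}'$ is $K$-Lipschitz, we obtain each ratio $u_{ik}'/u_{ij}'(0)$ on all of $[0,b_i]$ with error $K^{O(1)}\zeta$. In particular we obtain $u_{i2}'(0)/u_{i1}'(0)$, which converts all ratios to the common denominator $u_{i1}'(0)$.

Replace each estimated function by its running minimum. This preserves the error bound, because the true function is decreasing. Extend the estimates by constants, integrate them and add them up. The result is a concave function $\hat u_i$ within $(mK)^{O(1)}\zeta$ of $(u_i-u_i(\mathbf 0))/u_{i1}'(0)$ on $[0,b_i+\zeta]^m$.

Let $\hat{\mathbf x}$ be a demand for $(\hat u_i,\hat b_i)$ at $\mathbf p\in[1,\infty)^m$. The learned buyer can afford $(\hat b_i/b_i)\mathbf x_i(\mathbf p)$, and the true buyer can afford $\mathbf y=(b_i/\hat b_i)\hat{\mathbf x}$. Comparing their utilities gives
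$$u_i(\mathbf x_i(\mathbf p))-u_i(\mathbf y)\le(mK)^{O(1)}\zeta.$$
By (A2), the left side is at least $\|\mathbf x_i(\mathbf p)-\mathbf y\|^2/(2K)$. It therefore suffices to take $\zeta=\varepsilon^2/(mK)^{O(1)}$. ∎

## 4 Bundles That Contain Every Good

Without a structural assumption such as separability, aggregate demand does not determine the remaining bundles.

**Theorem 3.** *Let $m\ge2$, and let all utilities be $C^\infty$ on $\mathbb R_+^m$, with positive gradient and negative definite Hessian. Suppose that at prices $\mathbf p^\circ$ at least $2m$ buyers purchase every good, and that their vectors $(\mathbf x_i/b_i,\ \partial\mathbf x_i/\partial b_i)$ span a space of dimension $2m-1$. Then there are utilities $\tilde u_i$ of the same kind such that:*

1. *each $\tilde u_i$ is arbitrarily $C^3$-close to $u_i$, and equals $u_i$ outside a compact subset of the open orthant;*
2. *with the same budgets, the two markets have the same aggregate demand at every positive price vector;*
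3. *some bundle demanded at $\mathbf p^\circ$ in the new market is demanded there by no buyer of the old market.*

The dimension $2m-1$ is the largest possible, since both halves of each vector have cost 1. It is attained, because separable utilities already realize any two positive vectors of cost 1. The hypothesis is open, so it survives all sufficiently small perturbations. The new market depends on the old one, including its perturbation. The theorem is thus a statement about identification, not a query lower bound in the smoothed model.

We use the Nash–Moser theorem in the following form (Hamilton 1982, Theorem III.1.1.3).

> Let $P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If the derivatives $DP(f)$ have a smooth tame family of right inverses, then $P$ is locally surjective.

The smooth functions supported in a fixed closed ball form a tame space. Nonlinear differential operators and point evaluations are smooth tame maps (Hamilton 1982, Part II).

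*Proof of Theorem 3.* We modify only the buyers named in the hypothesis. Use logarithmic prices $\mathbf y=\log\mathbf p$, and in this proof write $f'=\sum_k\partial f/\partial y_k$.

Let $v_i(\mathbf y)=-u_i(\mathbf x_i(\mathbf p))$. By the envelope theorem, $v_i'>0$, and the budget shares $q_{ik}=p_kx_{ik}/b_i$ satisfy
$$\mathbf q_i=\mathbf q[v_i],\qquad\text{where }\mathbf q[v]=\nabla v/v'.$$
Demand is homogeneous of degree zero in prices and budget, so $q_{ik}'=q_{ik}-p_k\,\partial x_{ik}/\partial b_i$. The hypothesis therefore says that the pairs $(\mathbf q_i,\mathbf q_i')$ span $\mathbb R^m\times\mathbf 1^\perp$ at $\mathbf y^\circ=\log\mathbf p^\circ$.

Choose a closed ball $\Omega$ around $\mathbf y^\circ$ on which the pairs still span and these buyers still purchase every good. For small smooth functions $f_i$ supported in $\Omega$, define the change in total spending
$$P(f)=\sum_ib_i\big(\mathbf q[v_i+f_i]-\mathbf q[v_i]\big).$$
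It is supported in $\Omega$ and takes values in $\mathbf 1^\perp$.

**Inverting the derivative.** Now write $\mathbf q_i=\mathbf q[v_i+f_i]$, and vary $f_i$ in the direction $(v_i+f_i)'\psi_i/b_i$. The identity $\nabla v'=(v'\mathbf q[v])'$ shows that $b_i\mathbf q_i$ changes at the rate
$$\nabla\psi_i-\psi_i'\,\mathbf q_i+\psi_i\,\mathbf q_i'.\tag{9}$$
Impose the side condition $\sum_i\psi_i\mathbf q_i=0$. Summing its coordinates gives $\sum_i\psi_i=0$. Differentiating it gives $\sum_i\psi_i'\mathbf q_i=-\sum_i\psi_i\mathbf q_i'$. So the derivative of $P$ equals a prescribed function $\mathbf z$ whenever
$$\sum_i\psi_i\mathbf q_i=0,\qquad2\sum_i\psi_i\mathbf q_i'=\mathbf z.\tag{10}$$
For small $f$, this is a pointwise linear system of full rank. Its least-norm solution is supported in $\Omega$, is linear in $\mathbf z$, and depends smoothly on the derivatives of $f$ up to order two. This is a smooth tame family of right inverses.

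**Moving one bundle.** System (10) has at least $2m$ unknowns and rank $2m-1$. After renumbering the buyers, its homogeneous version has a solution at $\mathbf y^\circ$ with $\psi_1\ne0$. Let $\mathbf c_f(\mathbf y)$ be the orthogonal projection of the first unit vector onto the space of homogeneous solutions. Its first coordinate is positive at $\mathbf y^\circ$ for small $f$.

Take a smooth $\chi$ supported in $\Omega$ with $\chi(\mathbf y^\circ)=0$ and $\nabla\chi(\mathbf y^\circ)=\mathbf e_1-\mathbf e_2$. The direction $\boldsymbol\psi=\chi\mathbf c_f$ lies in the kernel of $DP(f)$. By (9), it changes $q_{11}(\mathbf y^\circ)$ at a nonzero rate.

Adding a suitable multiple of this direction to the solution of (10) gives a smooth tame family of right inverses for the derivative of the map
$$f\mapsto\big(P(f),\ q_{11}(\mathbf y^\circ)\big).$$
By Nash–Moser, there are arbitrarily small $f$ with $P(f)=0$ that change $q_{11}(\mathbf y^\circ)$ by a small nonzero amount. We choose this amount so that the new $x_{11}$ differs from every old $x_{i1}$.

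**Recovering utilities.** On a neighborhood of $\Omega$, the map $\mathbf y\mapsto\mathbf x_i$ is a diffeomorphism with inverse $\log\boldsymbol\pi_i$. Define $\tilde x_{ik}=b_i\,q_k[v_i+f_i]/p_k$. This map is $C^\infty$-close to $\mathbf x_i$ and agrees with it outside $\Omega$. It is therefore a diffeomorphism onto the same image.

On that image set $\tilde u_i(\tilde{\mathbf x}_i(\mathbf y))=-(v_i+f_i)(\mathbf y)$, and elsewhere set $\tilde u_i=u_i$. For small $f$ this gives part 1, and it preserves the positive gradient and the negative definite Hessian.

Since $\mathbf p\cdot\tilde{\mathbf x}_i=b_i$, differentiating the definition gives
$$d\tilde u_i=-\frac{(v_i+f_i)'}{b_i}\,\tilde{\mathbf x}_i\cdot d\mathbf p=\frac{(v_i+f_i)'}{b_i}\,\mathbf p\cdot d\tilde{\mathbf x}_i.$$
Thus $\tilde{\mathbf x}_i$ satisfies (1), and it is the new demand on $\Omega$.

A strictly positive bundle is demanded at only one price vector. So for $\mathbf y\notin\Omega$, the old demand lies outside the set on which $u_i$ was modified, and it still satisfies (1). Hence $P(f)=0$ gives part 2, and the choice of $x_{11}$ gives part 3. ∎

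## A Proof of Lemma 1

*Proof.* For two bundles $\mathbf x$ and $\tilde{\mathbf x}$, write $\lambda=\lambda(\mathbf x)$ and $\tilde\lambda=\lambda(\tilde{\mathbf x})$. By (A2),
$$\|\mathbf x-\tilde{\mathbf x}\|^2/K\le\big(\nabla u(\mathbf x)-\nabla u(\tilde{\mathbf x})\big)\cdot(\tilde{\mathbf x}-\mathbf x).\tag{11}$$

(a) Let $\mathbf x=\mathbf x^D(\mathbf p)$ and $\tilde{\mathbf x}=\mathbf x^D(\tilde{\mathbf p})$. Condition (1) and the budget identities give
$$\nabla u(\mathbf x)\cdot(\tilde{\mathbf x}-\mathbf x)\le\lambda\,\mathbf p\cdot(\tilde{\mathbf x}-\mathbf x)=\lambda\,(\mathbf p-\tilde{\mathbf p})\cdot\tilde{\mathbf x}.$$
The same holds with the roles exchanged. So the right side of (11) is at most
$$(\mathbf p-\tilde{\mathbf p})\cdot(\lambda\tilde{\mathbf x}-\tilde\lambda\mathbf x)=O^*\big(\|\mathbf p-\tilde{\mathbf p}\|\,\|\mathbf x-\tilde{\mathbf x}\|\big),$$
because $\lambda(\cdot)$ is Lipschitz. Dividing by $\|\mathbf x-\tilde{\mathbf x}\|$ proves the claim.

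(b) Let $\mathbf x=\mathbf x(\mathbf p)$ and $\tilde{\mathbf x}=\mathbf x^D(\mathbf p)$. Both bundles cost $b$, so (1) gives
$$\nabla u(\mathbf x)\cdot(\tilde{\mathbf x}-\mathbf x)\le0,\qquad \nabla u(\tilde{\mathbf x})\cdot(\mathbf x-\tilde{\mathbf x})\le\sum_{k\in D}\big(\partial_ku(\tilde{\mathbf x})-\tilde\lambda p_k\big)\,x_k.$$
Whenever $x_k>0$ we have $\partial_ku(\mathbf x)-\lambda p_k=0$, so the coefficient of $x_k$ is $O^*(\|\mathbf x-\tilde{\mathbf x}\|)$. Substituting into (11) and dividing by $\|\mathbf x-\tilde{\mathbf x}\|$ completes the proof. ∎
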